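\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathcal P}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\begin{center}
{\bf\large The exact prior mass needed to pass from Bayesian exponential consistency in probability to almost sure consistency}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For independent identically distributed observations and a true density $f_0$ in the Kullback-Leibler support of the prior, Xing and Ranneby characterized exponential consistency of posteriors, once almost surely and once in probability. We determine how far apart the two notions are. A posterior can be exponentially consistent in probability and yet inconsistent with probability one. A lower bound on the prior mass of Kullback-Leibler $\varepsilon$-balls excludes this in all models if and only if, for some $\kappa$ and all small $\varepsilon$, the bound is at least $\exp(-\exp\exp(\kappa/\varepsilon))$. The almost sure decay is then faster than $\exp(-Cn/\log\log n)$ for every $C$, and no better rate holds in general. These results rest on an exact series test for the posterior probability of a fixed set. We also show that the fractional moment condition of Xing and Ranneby is not necessary for almost sure exponential consistency. Its converse holds with $\sqrt n$ in place of $n$, and with no larger order.
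\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations in a Polish space $\X$, each with density $f_0$ relative to a $\sigma$-finite measure $\mu$. We write $P$ for their joint law and $E$ for the expectation. Let $\Pi$ be a prior on a measurable space $\F$ of densities, with $(f,x)\mapsto f(x)$ measurable. All subsets of $\F$ below are measurable. Put
$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad I_n(A)=\int_AR_n(f)\,\Pi(df),\qquad \Pi_n(A)=\frac{I_n(A)}{I_n(\F)},$$
so that $\Pi_n$ is the posterior. We use the Hellinger distance $H(f,g)=\|\sqrt f-\sqrt g\|_{L^2(\mu)}$ and the divergence $K(f,g)=\int f\log(f/g)\,d\mu$. Throughout, $f_0$ lies in the Kullback-Leibler support of $\Pi$, that is, $\Pi(f:K(f_0,f)<\varepsilon)>0$ for all $\varepsilon>0$. The posterior is \emph{consistent} if $\Pi_n(f:H(f,f_0)\ge\delta)\to0$ for every $\delta>0$. It is \emph{exponentially consistent} if this remains true after multiplication by $e^{n\beta}$ for some $\beta=\beta(\delta)>0$. Each notion has an almost sure version and an in-probability version.

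Schwartz \cite{sch} showed that the support condition gives consistency in the weak topology. It does not give Hellinger consistency, by an example of Barron \cite{bar88} and Barron, Schervish and Wasserman \cite{bsw}. The additional conditions in \cite{bsw}, in Ghosal, Ghosh and Ramamoorthi \cite{ggr} and in Walker \cite{wal} all yield almost sure exponential consistency, which Barron \cite{bar88} characterized by tests. Choi and Ramamoorthi \cite{cr} gave a posterior that is consistent but not exponentially so. More recently, Bariletto and Walker revisited Barron's example \cite{bw1} and obtained consistency from sieves selected by the posterior \cite{bw2}. The work closest to ours is that of Xing and Ranneby \cite{xr}. Their Theorems 1 and 2 characterize the two versions of exponential consistency by conditions which differ only in the size of certain exceptional sets of samples. Their Corollary 2 drops these sets: exponential decay of a moment $E\,I_n(A)^\alpha$, $0<\alpha\le1$, for each complement $A$ of a ball around $f_0$ suffices for almost sure exponential consistency. This raises two questions. What do the in-probability conditions imply almost surely? How much of the moment condition is necessary? We know of no published answer to either.

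In this paper we answer both questions for sets $A$ which do not depend on $n$. Theorem \ref{thm:1} is an exact series test. It gives the almost sure bounds on $\Pi_n(A)$ which follow from an exponential bound holding with a fixed probability, together with a lower bound on the prior mass of Kullback-Leibler balls. Theorem \ref{thm:2} then shows that exponential consistency in probability need not imply even plain almost sure consistency, and that the prior mass which restores the implication is triply exponential. Necessity always refers to the class of all priors obeying a given lower bound, and not to each prior in the class. Theorem \ref{thm:3} gives the best converse to the moment condition.

The main difficulty lies in the denominator $I_n(\F)$. The bound $e^{-o(n)}$ of consistency theory is too weak here. The sharper bounds used for convergence rates \cite{ggv,sw} require control of higher moments of the log-likelihood ratio, which we do not assume. We shall instead bound the fluctuations of the denominator in terms of the numerator along the same sample path.

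\section{Almost Sure Behavior of Posterior Distributions}

We begin with the series test and then derive its consequences. The letters $c$ and $C$ denote positive constants that do not depend on the sample size.

\begin{defn}
A profile is a nondecreasing left-continuous function $\pi:(0,1]\to(0,1/2]$. We write $\Pi\in\PP(\pi)$ if $\Pi(f:K(f_0,f)<\varepsilon)\ge\pi(\varepsilon)$ for $0<\varepsilon\le1$, and we set
$$\rho_n=\inf_{0<\varepsilon\le1}\Big\{\varepsilon+\frac1n\log\frac1{\pi(\varepsilon)}\Big\}.$$
\end{defn}

A statement about all $\Pi\in\PP(\pi)$ ranges also over $\X$, $\mu$, $\F$ and $f_0$. The support condition says exactly that $\Pi\in\PP(\pi)$ for some profile. The number $\rho_n$ is a version of the index of resolvability \cite{bc,bar98}. It decreases to zero, and $n\rho_n$ is nondecreasing.

Given $\beta>0$ and $0<p<1$, we consider sets $A\subset\F$ such that
\begin{equation}\label{eq:C}
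P\big\{\Pi_n(A)>e^{-n\beta}\big\}\le p\quad\text{for all large }n,
\end{equation}
and we put $\lambda=\beta\log(1/p)$.

\begin{thm}\label{thm:1}
Let $\pi$ be a profile, $\beta>0$ and $0<p<1$. Let $t_n>0$ tend to zero, and suppose that for large $n$ we have $t_n\ge\rho_n$, $t_n$ nonincreasing and $nt_n$ nondecreasing. The following are equivalent.
\begin{itemize}
\item[\rm(i)] For every $\Pi\in\PP(\pi)$ and every $A$ satisfying \eqref{eq:C},
$$e^{n(t_n-\rho_n)}\,\Pi_n(A)\longrightarrow0\quad\text{almost surely}.$$
\item[\rm(ii)] $\displaystyle\sum_n\frac1{nt_n}\,e^{-\lambda/t_n}<\infty$.
\end{itemize}
Moreover, there are a prior $\Pi\in\PP(\pi)$ and a set $A^*\subset\{f:H(f,f_0)\ge1/2\}$ satisfying \eqref{eq:C}, both depending only on $\pi,\beta,p$, such that whenever {\rm(ii)} fails,
\begin{equation}\label{eq:odds}
\limsup_{n\to\infty}\ e^{n(t_n-\rho_n)}\,\frac{\Pi_n(A^*)}{1-\Pi_n(A^*)}=\infty\quad\text{almost surely}.
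\end{equation}
\end{thm}

The implication (ii) $\Rightarrow$ (i) needs three lemmas. Let $A$ satisfy \eqref{eq:C}. Following \cite{xr}, let $D_m\subset\X^m$ be the set of samples for which $\Pi_m(A)>e^{-m\beta}$, and put $q_m(f)=E\big(R_m(f)1_{\X^m\setminus D_m}\big)$. Then
\begin{equation}\label{eq:q}
\int_Aq_m(f)\,\Pi(df)=E\big(I_m(A)1_{\X^m\setminus D_m}\big)\le e^{-m\beta}E\,I_m(\F)\le e^{-m\beta}.
\end{equation}
We repeat the test $D_m$ on independent blocks, a classical device \cite{sch,lec}. The $j$th $m$-block is $(X_{(j-1)m+1},\dots,X_{jm})$. Let $G_m$ be the index of the first $m$-block outside $D_m$, and let $\tau_m=mG_m$. For large $m$ we have $P\{G_m>j\}\le p^j$ for all $j$.

\begin{lem}\label{lem:1}
Almost surely, for all large $m$,
$$\tau_m\le m^2\qquad\text{and}\qquad\sup_{n\ge\tau_m}I_n(A)\le m^3e^{-m\beta}.$$
\end{lem}

\begin{proof}
Multiply $I_n(A)$, $n\ge jm$, by the indicator that the $j$th $m$-block is outside $D_m$. The product is a nonnegative supermartingale. By independence and \eqref{eq:q} its initial mean is at most $e^{-m\beta}$. By the maximal inequality it ever exceeds $m^3e^{-m\beta}$ with probability at most $m^{-3}$. Summing over $j\le m$, we see that the assertion fails at a large $m$ with probability at most $p^m+m^{-2}$. Now apply the Borel-Cantelli lemma.
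\end{proof}

The next lemma is a quantitative form of the usual truncation proof of the strong law of large numbers.

\begin{lem}\label{lem:2}
Let $Y,Y_1,Y_2,\dots$ be independent, identically distributed and integrable, with $Ee^{-Y}\le1$. Put $S_n=\sum_{i\le n}(Y_i-EY)$. Then for $0<\eta\le1$,
$$\sum_{k\ge0}P\Big\{\max_{n\le2^k}S_n>\eta2^k\Big\}\le24\,\eta^{-2}EY.$$
\end{lem}

\begin{proof}
Let $m=2^k$. Truncation from above at $m$ does not increase the mean. So by Kolmogorov's inequality the $k$th term is at most
$$mP\{Y>m\}+\frac{E(Y\wedge m)^2}{\eta^2m}\le\frac{2E(Y\wedge m)^2}{\eta^2m}.$$
The sum $\sum_k2^{-k}(y\wedge2^k)^2$ equals $2y^2$ for $y\le1$ and is at most $4y$ for $y>1$. The function $\psi(y)=e^{-y}-1+y$ is at least $y^2/3$ for $y\le1$ and at least $y/3$ for $y>1$. Hence the sum is at most $12\psi(y)$. Finally, $E\psi(Y)\le EY$.
\end{proof}

We can now control the denominator by the numerator.

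\begin{lem}\label{lem:3}
Let $\Pi\in\PP(\pi)$, let $A$ satisfy \eqref{eq:C}, and put $\ell_n=\min\{1,-n^{-1}\log I_n(A)\}$. Almost surely, for all large $n$,
$$\log I_n(\F)\ge-n\rho_n-\tfrac12n\ell_n^2.$$
\end{lem}

\begin{proof}
For $0<\varepsilon\le1$ let $B_\varepsilon=\{f:K(f_0,f)<\varepsilon\}$ and
$$Y_i^\varepsilon=\frac1{\Pi(B_\varepsilon)}\int_{B_\varepsilon}\log\frac{f_0(X_i)}{f(X_i)}\,\Pi(df),\qquad S_n^\varepsilon=\sum_{i\le n}(Y_i^\varepsilon-EY_i^\varepsilon).$$
These variables are integrable because $E|\log R_1(f)|\le K(f_0,f)+2$, and $EY_i^\varepsilon\le\varepsilon$. Jensen's inequality gives $Ee^{-Y_i^\varepsilon}\le1$ and, almost surely,
\begin{equation}\label{eq:jensen}
\log I_n(\F)\ge\log\pi(\varepsilon)-n\varepsilon-S_n^\varepsilon.
\end{equation}

Set $b=\min\{\beta/4,1/2\}$ and $\eta=b^2/4$. For $j\ge1$ consider the grid
$$\mathcal E_j=\{(1+\eta j^{-2})^{-i}:i=0,1,2,\dots\},$$
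whose elements add up to $1+j^2/\eta$. Call $k$ \emph{bad} if, with $m=2^k$ and $j=G_m$, there are $\varepsilon\in\mathcal E_j$ and $1\le r\le j$ such that
\begin{equation}\label{eq:bad}
\max_{(r-1)m<n\le rm}\big(S_n^\varepsilon-S_{(r-1)m}^\varepsilon\big)>\eta j^{-2}m.
\end{equation}
For fixed $j,r,\varepsilon$, the event \eqref{eq:bad} depends only on the $r$th block. The event $G_m=j$ forces at least $j-2$ specified other blocks to lie in $D_m$. Summing first over $k$ by Lemma \ref{lem:2}, we get for a large $k_0$
$$\sum_{k\ge k_0}P\{k\text{ is bad}\}\le\sum_{j\ge1}j\,p^{j-2}\cdot24\,\eta^{-2}j^4\sum_{\varepsilon\in\mathcal E_j}\varepsilon<\infty.$$
So almost surely only finitely many $k$ are bad.

Suppose that $k\ge k_0$ is not bad and that $n\le\tau_m=jm$. Then $S_n^\varepsilon\le\eta m/j$ for all $\varepsilon\in\mathcal E_j$. Rounding an arbitrary $\varepsilon\in(0,1]$ up to $\mathcal E_j$ does not decrease $\pi(\varepsilon)$, and it increases $n\varepsilon$ by at most $n\eta j^{-2}\le\eta m/j$. Thus \eqref{eq:jensen} and $j\ge n/m$ give
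\begin{equation}\label{eq:den}
\log I_n(\F)\ge-n\rho_n-2\eta m/j\ge-n\rho_n-2\eta m^2/n.
\end{equation}

Given a large $n$, let $m$ be the largest power of two with $\tau_{m/2}\le n$. It exists and tends to infinity with $n$, since $i\le\tau_i<\infty$ for all large $i$. Then $n<\tau_m$, so \eqref{eq:den} applies. Also $n\ge m/2$, and Lemma \ref{lem:1} at $m/2$ gives $-\log I_n(A)\ge\beta m/4$. Hence $n\ell_n\ge bm$, and so $2\eta m^2/n\le n\ell_n^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}, {\rm(ii)} $\Rightarrow$ {\rm(i)}.]
Replacing $t_n$ by $\max\{t_n,1/\log n\}$ preserves (ii) and strengthens (i). So we assume $t_n\ge1/\log n$, and we consider only large $n$. Let
$$J_n=\lfloor\beta/t_n-2\beta\rfloor-2.$$
This sequence is nondecreasing, tends to infinity and is at most $\beta\log n$. Since $p^{\beta/t}=e^{-\lambda/t}$, (ii) gives $\sum_nJ_np^{J_n}/n<\infty$.

Let $m_n$ be the integer part of the largest power of $1+1/J_n$ not exceeding $n/J_n$. Then
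$$\frac n{J_n+1}-1\le m_n\le\frac n{J_n}.$$
As $n$ runs through the interval of integers on which $J_n=J$, the number $m_n$ takes at most $2+2J\sum_{n:J_n=J}1/n$ values. Hence the sum of $P\{G_m>J\}$ over the distinct pairs $(m,J)=(m_n,J_n)$ is at most
$$2\sum_Jp^J+2\sum_nJ_np^{J_n}/n<\infty.$$
So almost surely $\tau_{m_n}\le m_nJ_n\le n$ for all large $n$. By Lemma \ref{lem:1}, eventually
$$-\frac1n\log I_n(A)\ge\frac\beta{J_n+1}-\frac{\beta+3\log n}n\ge\frac\beta{J_n+2}\ge\frac{t_n}{1-2t_n},$$
and therefore $\ell_n\ge t_n+2t_n^2$. The function $x-x^2/2$ increases on $[0,1]$. Thus Lemma \ref{lem:3} gives, almost surely for all large $n$,
$$-\frac1n\log\Pi_n(A)\ge\ell_n-\frac{\ell_n^2}2-\rho_n\ge t_n+t_n^2-\rho_n.$$
Since $nt_n^2\to\infty$, this proves (i).
\end{proof}

All our lower bounds come from one family of priors. It uses rapidly oscillating densities, in the manner of \cite{bar88,bsw}. We make each of them vanish on a thin strip, so that one observation in the strip removes it from the posterior.

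Let $\X=[0,1]^2$ with Lebesgue measure, and let $f_0=1$. Write $X_i=(U_i,V_i)$ and $M_n=\min_{i\le n}U_i$. Choose a profile $\pi$, widths $s_m\in(0,1/2]$, and weights $w_m\ge0$ with $\sum_{m\ge1}w_m\le1/2$. Let $F_m$ be the finite set of densities
$$f(u,v)=(1-s_m)^{-1}\,1_{\{u>s_m\}}\,h(v),$$
where on each dyadic interval of length $2^{-m}$ the function $h$ equals $2$ on one of the two halves and $0$ on the other. Put $A^*=\bigcup_mF_m$. Every $f\in A^*$ vanishes on at least half of the square, so $H(f,f_0)\ge1/2$.

For $0\le\varepsilon\le1$ put $\theta=(1-e^{-2\varepsilon})^{1/2}$. Let $g_\varepsilon(u,v)$ equal $1+\theta$ for $v<1/2$ and $1-\theta$ otherwise. Then $K(f_0,g_\varepsilon)=\varepsilon$. Let $\nu$ be the measure on $[0,1]$ with total mass $1-\sum_mw_m$ and with $\nu[0,\varepsilon)=\pi(\varepsilon)$ for $0<\varepsilon\le1$.

The \emph{strip prior} spreads the mass $w_m$ uniformly over $F_m$, and distributes the rest over the $g_\varepsilon$ according to $\nu$. It belongs to $\PP(\pi)$, and all its densities are bounded by $4$. Clearly
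\begin{equation}\label{eq:kill}
E\,I_n(F_m)=w_m,\qquad\text{and}\qquad I_n(F_m)=0\ \text{ if }M_n\le s_m.
\end{equation}
We write $O_n=I_n(A^*)/I_n(\F\setminus A^*)$ for the posterior odds of $A^*$.

\begin{lem}\label{lem:4}
Every strip prior has the following properties.
\begin{itemize}
\item[\rm(a)] For large $n$, with probability at least $1-n^{-2}$,
$$|\log I_n(\F\setminus A^*)+n\rho_n|\le n^{2/3}.$$
\item[\rm(b)] There are events $\Omega_n$, independent of $(U_i)$ and with $\sum_nP(\Omega_n^c)<\infty$, on which
$$I_n(F_m)=w_m(1-s_m)^{-n}1_{\{M_n>s_m\}}\quad\text{for all }m\ge n^{1/3}.$$
\item[\rm(c)] If $I_n(A^*)\le e^{-n/2}$ with probability tending to one, the posterior is exponentially consistent in probability. If this bound holds almost surely for all large $n$, it is exponentially consistent almost surely.
\end{itemize}
\end{lem}

\begin{proof}
Let $Z_n=2\#\{i\le n:V_i<1/2\}-n$. Then
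$$\log R_n(g_\varepsilon)=-n\varepsilon+\big(\varepsilon+\log(1+\theta)\big)Z_n,$$
so $|\log R_n(g_\varepsilon)+n\varepsilon|\le2|Z_n|$. By Hoeffding's inequality, $|Z_n|\le n^{2/3}/3$ with probability at least $1-n^{-2}$ for large $n$. Once $\rho_n\le1$, the definition of $\rho_n$ gives
$$e^{-n\rho_n}\le\int e^{-n\varepsilon}\,\nu(d\varepsilon)\le e^{-n}+\sum_{i=1}^ne^{1-i}\pi(i/n)\le4n\,e^{-n\rho_n}.$$
This proves (a).

Let $\Omega_n$ be the event that $V_1,\dots,V_n$ lie in distinct dyadic intervals of length $2^{-\lceil n^{1/3}\rceil}$. Then $P(\Omega_n^c)\le n^22^{-n^{1/3}}$. On $\Omega_n$, for $m\ge n^{1/3}$ and a uniformly chosen member of $F_m$, the values $h(V_1),\dots,h(V_n)$ are independent with mean one, given the data. This proves (b).

Since $H^2\le K$, we have $I_n(f:H(f,f_0)\ge\delta)\le I_n(A^*)+e^{-n\delta^2+2|Z_n|}$. Together with (a) this proves (c).
\end{proof}

We shall use two facts about the minimum $M_n$ of independent uniform variables. First, $P\{nM_n>x\}\le e^{-x}$, so almost surely
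\begin{equation}\label{eq:log}
nM_n\le2\log n\quad\text{for all large }n.
\end{equation}
Second, by a theorem of Robbins and Siegmund \cite{rs}, if $c_n>0$ is eventually nondecreasing and $c_n/n$ is eventually nonincreasing, then
\begin{equation}\label{eq:RS}
\sum_n\frac{c_n}n\,e^{-c_n}=\infty\quad\Longrightarrow\quad P\{nM_n\ge c_n\text{ infinitely often}\}=1.
\end{equation}

\begin{proof}[End of the proof of Theorem \ref{thm:1}.]
Since $t_n\ge\rho_n$, \eqref{eq:odds} contradicts (i). So it remains to prove the last assertion. Put $a=\log(1/p)$, and take the strip prior with
\begin{equation}\label{eq:ext}
s_m=\min\Big\{\frac12,\frac{a+m^{-1/2}}m\Big\},\qquad w_m=e^{-\beta m-m\rho_m-2m^{2/3}}\,1_{\{m\ge m_0\}},
\end{equation}
where $m_0$ is so large that $\sum_mw_m\le1/2$.

We first verify \eqref{eq:C}. If $M_n\le s_n$, then only the $F_m$ with $m>n$ contribute to $I_n(A^*)$. Since $m\rho_m$ is nondecreasing, their total mass is at most $Ce^{-\beta n-n\rho_n-2n^{2/3}}$. By \eqref{eq:kill}, Markov's inequality and Lemma \ref{lem:4}(a), for large $n$,
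$$P\{\Pi_n(A^*)>e^{-n\beta}\}\le e^{-ns_n}+Ce^{-n^{2/3}}+n^{-2}\le p\,e^{-1/\sqrt n}+2n^{-2}\le p.$$

Now let (ii) fail. Put $d=2a+\beta+2\lambda$ and $c_n=\lambda/t_n+d$. By \eqref{eq:RS}, the random set $T=\{n:nM_n\ge c_n\}$ is almost surely infinite. We claim that almost surely all large $n\in T$ satisfy
\begin{equation}\label{eq:reg}
t_n\ge\frac\lambda{2\log n}\qquad\text{and}\qquad\rho_m\le2t_n\ \text{ for all }m\ge nt_n^2.
\end{equation}
The first part follows from \eqref{eq:log}. For the second, let $n_i$ be the first $n$ with $t_n\le2^{-i}$. If $k\le n<2k$ and $nM_n\ge\lambda2^i$, then $kM_k\ge\lambda2^{i-1}$. Therefore
$$P\{nM_n\ge\lambda2^i\text{ for some }n_i\le n<4^{i+1}n_i\}\le(2i+2)\,e^{-\lambda2^{i-1}},$$
which is summable in $i$. Take a large $n\in T$, and define $i$ by $2^{-i-1}<t_n\le2^{-i}$. Then $n\ge n_i$ and $nM_n\ge\lambda2^i$, so we must have $n\ge4^{i+1}n_i$. Hence every $m\ge nt_n^2$ is at least $n_i$, and $\rho_m\le t_m\le2^{-i}\le2t_n$. This proves \eqref{eq:reg}.

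For a large $n\in T$ choose $m=\lceil(a+t_n)n/c_n\rceil$, so that $m\sim nt_n/\beta$. By \eqref{eq:reg} we have $\max\{n^{1/3},nt_n^2\}\le m\le n$ and $m^{-1/2}<t_n$. It follows that $s_m<c_n/n\le M_n$. Lemma \ref{lem:4}(b) and \eqref{eq:reg} now give
$$-\log I_n(A^*)\le-\log w_m\le nt_n\,\frac{(\beta+2t_n)(a+t_n)}{\lambda+dt_n}+3n^{2/3}.$$
Because $\lambda=\beta a$, the fraction equals $1-2t_n+O(t_n^2)$, which is eventually at most $1-t_n$. By Lemma \ref{lem:4}(a),
$$n(t_n-\rho_n)+\log O_n\ge nt_n^2-4n^{2/3}.$$
By \eqref{eq:reg} the right side tends to infinity along $T$. This is \eqref{eq:odds}.
\end{proof}

The choice $t_n=\rho_n$ tells us exactly when \eqref{eq:C} forces almost sure convergence. The answer can be read directly from the profile.

\begin{cor}\label{cor:1}
Let $\pi$ be a profile, $\beta>0$ and $0<p<1$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\Pi_n(A)\to0$ almost surely for every $\Pi\in\PP(\pi)$ and every $A$ satisfying \eqref{eq:C}.
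\item[\rm(ii)] $\displaystyle\sum_n\frac1{n\rho_n}\,e^{-\lambda/\rho_n}<\infty$.
\item[\rm(iii)] $\displaystyle\int_0^1\varepsilon^{-3}e^{-\lambda/\varepsilon}\,\log\log\frac e{\pi(\varepsilon)}\ d\varepsilon<\infty$.
\end{itemize}
\end{cor}

\begin{proof}
Theorem \ref{thm:1} gives (i) $\Leftrightarrow$ (ii). Put $L=\log(1/\pi)$ and $\phi(t)=t^{-1}e^{-\lambda/t}$, so that $\phi'(t)\sim\lambda t^{-3}e^{-\lambda/t}$ as $t\to0$. Let $N(t)$ be the number of $n$ with $\rho_n>t$. Writing $\phi(\rho_n)=\int_0^{\rho_n}\phi'(t)\,dt$ and using Fubini's theorem, we see that (ii) holds if and only if $\phi'(t)\log(1+N(t))$ is integrable at zero.

Let $0<t<1$. By the definition of $\rho_n$, we have $\rho_n>t$ if $n<L(t)$, and $\rho_n\le t+t^2$ if $n\ge L(t)/t^2$. Thus
$$1+N(t)\ge L(t)\qquad\text{and}\qquad N(t+t^2)\le L(t)/t^2.$$
Now $\phi'(t+t^2)/\phi'(t)\to e^\lambda$, and $\phi'(t)\log(1/t)$ is integrable at zero. Hence (ii) holds if and only if $\phi'(t)\log(1+L(t))$ is integrable at zero, which is (iii).
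\end{proof}

For example, if $\log\log(1/\pi(\varepsilon))=\varepsilon^\gamma e^{\lambda/\varepsilon}$ for small $\varepsilon$, then (i) holds exactly when $\gamma>2$. Next we obtain a law of the iterated logarithm. For $\kappa\ge0$ define the profile
$$\pi_\kappa(\varepsilon)=\exp\big(-\exp\exp(\kappa/\varepsilon)\big).$$

\begin{cor}\label{cor:2}
Let $A$ satisfy \eqref{eq:C}, let $0\le\kappa<\lambda$, and suppose that $\Pi(f:K(f_0,f)<\varepsilon)\ge\pi_\kappa(\varepsilon)$ for all small $\varepsilon$. Then
$$\liminf_{n\to\infty}\frac{\log\log n}n\,\log\frac1{\Pi_n(A)}\ge\lambda-\kappa\quad\text{almost surely}.$$
For all such $\beta,p,\kappa$ there are a prior and a set for which equality holds almost surely.
\end{cor}

\begin{proof}
We have $\Pi\in\PP(\pi)$ for a profile $\pi$ that agrees with $\pi_\kappa$ near zero. For any such profile, $\rho_n\log\log n\to\kappa$. Indeed, $\log(1/\pi(\varepsilon))$ is $n^{o(1)}$ at $\varepsilon=c/\log\log n$ when $c>\kappa$, and it is at least $n$ when $\varepsilon\le\kappa/\log\log n$. Apply Theorem \ref{thm:1} with $t_n=c/\log\log n$, $c>\kappa$. The series converges exactly when $c<\lambda$, and letting $c\uparrow\lambda$ gives the inequality. For the prior \eqref{eq:ext} with $\pi=\pi_\kappa$, we then have $\Pi_n(A^*)\to0$, and \eqref{eq:odds} with $c=\lambda$ gives the reverse inequality.
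\end{proof}

We turn to exponential consistency in probability, where $p$ in \eqref{eq:C} can be taken arbitrarily small.

\begin{thm}\label{thm:2}
For a profile $\pi$ the following are equivalent.
\begin{itemize}
\item[\rm(i)] For every $\Pi\in\PP(\pi)$, exponential consistency in probability implies almost sure consistency.
\item[\rm(ii)] For every $\Pi\in\PP(\pi)$, and every $A$ such that $e^{n\beta}\Pi_n(A)\to0$ in probability for some $\beta>0$,
$$\frac{\log\log n}n\,\log\Pi_n(A)\longrightarrow-\infty\quad\text{almost surely}.$$
\item[\rm(iii)] There is $\kappa>0$ such that $\pi(\varepsilon)\ge\exp(-\exp\exp(\kappa/\varepsilon))$ for all small $\varepsilon$.
\end{itemize}
If {\rm(iii)} fails, then some $\Pi\in\PP(\pi)$ has a posterior which is exponentially consistent in probability, while
$$\limsup_{n\to\infty}\Pi_n\big(f:H(f,f_0)\ge1/2\big)=1\quad\text{almost surely}.$$
\end{thm}

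The counterexample comes from the following lemma.

\begin{lem}\label{lem:5}
Let $\pi$ be a profile. Let $t_n>0$ be at most $1$ for large $n$, and suppose that $\limsup nt_nM_n=\infty$ almost surely. Then some strip prior in $\PP(\pi)$ has a posterior which is exponentially consistent in probability, while almost surely there are infinitely many $n$ with
$$t_n\ge\frac1{2\log n}\qquad\text{and}\qquad\log O_n\ge n\rho_n-\tfrac23nt_n.$$
\end{lem}

\begin{proof}
Choose integers $0=k_0<k_1<\cdots$ such that, with probability at least $1-2^{-j}$, we have $nt_nM_n>j$ for some $n\in(k_{j-1},k_j]$. Put $b_n=j$ on this interval. Then $b_n\uparrow\infty$, and almost surely $nt_nM_n>b_n$ infinitely often. Take
$$s_m=\min_{i\le m}\frac{b_i}{2i},\qquad w_m=\tfrac12e^{-m}.$$
The widths are nonincreasing, $s_1=1/2$, and $2ms_m\ge\min\{\sqrt m,b_{\lceil\sqrt m\rceil}\}\to\infty$. By \eqref{eq:kill} and Markov's inequality,
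$$P\{I_n(A^*)>e^{-n/2}\}\le e^{-ns_n}+e^{-n/2}\longrightarrow0.$$
So Lemma \ref{lem:4}(c) gives exponential consistency in probability.

Consider a large $n$ with $nt_nM_n>b_n$. By \eqref{eq:log}, $t_n\ge1/(2\log n)$. Hence $m=\lceil nt_n/2\rceil$ lies between $n^{1/3}$ and $n$, and
$$s_m\le\frac{b_m}{2m}\le\frac{b_n}{nt_n}<M_n.$$
Parts (a) and (b) of Lemma \ref{lem:4} give $\log O_n\ge n\rho_n-nt_n/2-2-n^{2/3}$. For large $n$ this is at least $n\rho_n-2nt_n/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}.]
Letting $p\downarrow0$ in Corollary \ref{cor:2} proves (iii) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (i) is immediate. It remains to prove the last assertion.

Suppose that (iii) fails, and let $\lambda>0$ be arbitrary. There are arbitrarily small $\varepsilon$ with $\log\log(1/\pi(\varepsilon))\ge e^{2\lambda/\varepsilon}$. For each of them the interval $[\varepsilon/2,\varepsilon]$ contributes at least $\varepsilon^{-2}/2$ to the integral in Corollary \ref{cor:1}. So the series in that corollary diverges for every $\lambda$. By \eqref{eq:RS} with $c_n=\lambda/\rho_n$, $\lambda=1,2,\dots$, we get $\limsup n\rho_nM_n=\infty$ almost surely. Apply Lemma \ref{lem:5} with $t_n=\rho_n$. Almost surely $\log O_n\ge n/(6\log n)$ infinitely often, and hence $\limsup\Pi_n(A^*)=1$.
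\end{proof}

Condition (iii) is very weak. For instance, it holds with every $\kappa>0$ if $\pi(\varepsilon)\ge\exp(-\exp(\varepsilon^{-r}))$ for some $r>0$ and all small $\varepsilon$. Under (iii), each of the in-probability criteria in Theorem 2 and Corollary 6 of \cite{xr}, applied to a fixed set, is therefore sufficient for almost sure convergence. However, no profile improves the speed in (ii), not even $\pi\equiv1/2$, which puts half of the prior mass at $f_0$.

\begin{cor}\label{cor:3}
Let $\pi$ be a profile and let $\omega_n\to\infty$. Some $\Pi\in\PP(\pi)$ has a posterior which is exponentially consistent in probability, while almost surely
$$\Pi_n\big(f:H(f,f_0)\ge1/2\big)\ge\exp\Big(-\frac{\omega_n\,n}{\log\log n}\Big)\quad\text{infinitely often}.$$
\end{cor}

\begin{proof}
By \eqref{eq:RS}, almost surely $nM_n\ge\log\log n$ infinitely often. So Lemma \ref{lem:5} applies with $t_n=\min\{1,\omega_n/\log\log n\}$ for large $n$. At the large times $n$ that it provides,
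$$\Pi_n(A^*)\ge\tfrac12\min\{1,O_n\}\ge\tfrac12e^{-2nt_n/3}\ge e^{-nt_n}.\qedhere$$
\end{proof}

Our last theorem concerns the sufficient condition $E\,I_n(A)^\alpha\le e^{-cn}$ of \cite[Corollary 2]{xr}.

\begin{thm}\label{thm:3}
{\rm(a)} If $A$ satisfies \eqref{eq:C} and $0<\alpha<1$, then
$$\limsup_{n\to\infty}\frac1{\sqrt n}\log E\,I_n(A)^\alpha\le-2\sqrt{\alpha(1-\alpha)\lambda}.$$
For the prior \eqref{eq:ext} and $A=A^*$, the limit exists and equality holds.

{\rm(b)} Let $\pi$ be a profile and let $\omega_n\to\infty$. Some $\Pi\in\PP(\pi)$ has a posterior which is exponentially consistent almost surely, while for infinitely many $n$,
$$E\,I_n\big(f:H(f,f_0)\ge1/2\big)^\alpha\ge e^{-\omega_n\sqrt n}\quad\text{for all }0<\alpha\le1.$$
\end{thm}

Thus either version of exponential consistency implies $n^{-1/2}\log E\,I_n(A)^\alpha\to-\infty$ for $0<\alpha<1$ and every complement $A$ of a Hellinger ball around $f_0$. By (b) the order $\sqrt n$ cannot be raised. In particular, the moment condition of \cite{xr} is not necessary.

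\begin{proof}
(a) Fix $0<\eta<1/2$ so small that
$$a_\eta=(1-\eta)\log(1/p)+\eta\log\eta+(1-\eta)\log(1-\eta)>0.$$
As in the proof of Barron's theorem in \cite{xr}, we split $A$ according to the size of $q_m$. Let $W_m=\{f\in A:q_m(f)\le e^{-\eta\beta m}\}$. By \eqref{eq:q},
$$\Pi(A\setminus W_m)\le e^{-(1-\eta)\beta m}.$$
Given a large $n$, put $m_-=\lceil n^{1/3}\rceil$ and $m_+=\lceil n^{2/3}\rceil$. Let $A_m$ consist of those $f\in A$ for which $m$ is the first index in $[m_-,m_+]$ with $f\in W_m$. Let $A'$ be the rest of $A$. By Jensen's inequality,
$$E\,I_n(A')^\alpha\le\Pi(A\setminus W_{m_+})^\alpha\le e^{-cn^{2/3}}.$$

For $m_-\le m\le m_+$ put $J=\lfloor n/m\rfloor$. Let $Q_m$ be the event that at most $\eta J$ of the first $J$ $m$-blocks lie outside $D_m$. The entropy bound for sums of binomial coefficients gives
$$P(Q_m)\le p^{(1-\eta)J}\sum_{i\le\eta J}\binom Ji\le e^{-a_\eta J}.$$
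For $f\in W_m$, summing over the possible sets of blocks outside $D_m$ gives
$$E\big(R_n(f)1_{Q_m^c}\big)\le2^Je^{-\eta^2\beta mJ}\le e^{-\eta^2\beta n/2}.$$
We apply H\"older's inequality on $Q_m$ and Jensen's inequality on $Q_m^c$, and obtain
$$E\,I_n(A_m)^\alpha\le\Pi(A_m)^\alpha e^{-(1-\alpha)a_\eta J}+e^{-\alpha\eta^2\beta n/2}.$$
For $m=m_-$ the first term is at most $e^{-cn^{2/3}}$. For $m>m_-$ we have $A_m\subset A\setminus W_{m-1}$, so it is at most
$$C\exp\Big(-\alpha(1-\eta)\beta m-(1-\alpha)a_\eta\frac nm\Big)\le C\exp\Big(-2\sqrt{\alpha(1-\alpha)(1-\eta)\beta a_\eta n}\Big).$$
Since $x^\alpha$ is subadditive, we may add these bounds, of which there are at most $n$. Letting $n\to\infty$ and then $\eta\to0$ proves the inequality.

For any strip prior, Lemma \ref{lem:4}(b) gives
\begin{equation}\label{eq:mom}
E\,I_n(A^*)^\alpha\ge P(\Omega_n)\,w_m^\alpha(1-s_m)^{(1-\alpha)n}\qquad(m\ge n^{1/3},\ 0<\alpha\le1).
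\end{equation}
For the prior \eqref{eq:ext} we have $\log w_m\sim-\beta m$ and $s_m\sim a/m$, where $a=\log(1/p)$. The choice $m\sim\big((1-\alpha)an/(\alpha\beta)\big)^{1/2}$ yields the matching lower bound.

(b) Choose integers $m_1<m_2<\cdots$ with $m_j\ge2j$ and $\omega_{m_j^2}\ge4j$. Take a strip prior with $s_{m_j}=j/m_j$, $w_{m_j}=e^{-m_j}/2$, and all other weights zero.

We have $P\{M_{m_j}>s_{m_j}\}\le e^{-j}$. So almost surely, for all but finitely many $j$, $I_n(F_{m_j})=0$ for all $n\ge m_j$. For each remaining $j$, $I_n(F_{m_j})=0$ for large $n$, because $M_n\to0$. Hence eventually $I_n(A^*)=I_n(\bigcup_{m>n}F_m)$. The last variable has mean at most $e^{-n}$, so almost surely it is at most $e^{-n/2}$ for all large $n$. By Lemma \ref{lem:4}(c) the posterior is exponentially consistent almost surely.

On the other hand, use \eqref{eq:mom} with $m=m_j$ and $n=m_j^2$, and the inequality $1-s\ge e^{-2s}$ for $0\le s\le1/2$. For large $j$ and all $0<\alpha\le1$,
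$$E\,I_n(A^*)^\alpha\ge\tfrac14e^{-(2j+1)m_j}\ge e^{-\omega_n\sqrt n}.$$
Since $A^*\subset\{f:H(f,f_0)\ge1/2\}$, this proves (b).
\end{proof}

\end{document}
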